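\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\LK}{L_{\mathrm{KCL}}}
\newcommand{\LR}{L_{\mathrm{rob}}}
\newcommand{\hLR}{\widehat L_{\mathrm{rob}}}

\title{Identifying the Clusters of Contrastive Learning via Similarity Structure: A Sharp Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning builds representations from pairs of views of the same raw sample.
Waida et al.\ (2023) describe its clusters by a one-sided condition: inside each cluster, the density ratio of positive pairs to independent pairs is at least some level $\theta$.
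We determine when this condition alone identifies the clusters.
Let $s$ be $\theta$ times the mass of the smallest cluster.
For any number of clusters, and with no assumption on pairs from different clusters, the clustering is unique if $s>1/2$.
At $s=1/2$, two independent clusterings can both satisfy the condition.
We then show that, for clusters of equal mass, every minimizer of a suitable kernel contrastive loss has zero classification error once $s>0.5055$, even if almost half of the positive pairs change the label.
With three or more clusters this loss can fail at $s=0.5002$.
Finally, a min--max version of the loss learns the clusters for every $s>1/2$, with optimal dependence on the sample size, the size of the model class, and $s-1/2$.
The main tool is a Motzkin--Straus argument applied to the views of each raw sample.
\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to agree on two augmentations of one sample and to disagree on independent samples \citep{chen20}.
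The learned features often group the data by class, although no label is used.
A theory of this effect must say which property of the augmentations singles out the classes.

Most analyses ask for two properties: each class is well connected by positive pairs, and positive pairs rarely leave their class \citep{arora19,haochen21,parulekar23}.
\citet{waida23} propose a formulation with only the first.
They require the statistical similarity of any two points in a cluster to exceed a threshold, and they relate this condition to Kernel Contrastive Learning (KCL).
Their bound on the downstream error involves the concentration and separation of the learned clusters, so it does not decide whether those clusters are the intended ones.
This leaves the following question:
\textit{When does the similarity structure determine the clusters, and does contrastive learning then find them?}

\subsection{Contributions}

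The answer depends on one number, the \emph{strength} $s$ of the similarity structure (Section~\ref{sec:form}).
Strength $s$ means that a positive view is a fresh draw from the anchor's class with probability at least $s$. Nothing is assumed about the remaining probability.

\begin{enumerate}
\item We prove that the identifiability threshold is exactly $s=1/2$, for every number of clusters (Section~\ref{sec:ident}).
This follows from an inequality, valid for every augmentation distribution, that bounds the disagreement of two labelings by a label-free loss.
\item We prove that KCL with a suitable kernel recovers clusters of equal mass exactly when $s>8/(13+2\sqrt2)=0.5054\ldots$ (Section~\ref{sec:exact}).
For three or more clusters, this constant cannot be replaced by $1/2$.
\item For two clusters, we characterize the dot-product kernels that reach $1/2$ in every dimension. They are the odd ones (Section~\ref{sec:two}).
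\item We give a min--max estimator that reaches $1/2$ for any number of clusters, with matching upper and lower bounds on its error (Section~\ref{sec:sample}).
\end{enumerate}

\subsection{Related Work}

\citet{arora19} assume that a positive pair is drawn independently from one class, and \citet{nguyen26} describe optimal representations for imbalanced classes.
\citet{haochen21} allow general augmentations and obtain error bounds proportional to the probability that an augmentation changes the label.
Another line of work identifies continuous latent variables from a specified conditional law of the views \citep{zimmermann21,zaliaduonis26}.
\citet{waida25} learn smooth cluster boundaries from pairs.
Their model ties the decision boundary of the pairwise problem to the partition, which also constrains pairs from different clusters, and their estimator is localized around the true distribution.

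A lower bound on the density ratio within classes appears in co-training as \emph{weak dependence} \citep{blum17}, where the two views always have the same label.
On hard assignments, KCL is modularity maximization; see \citet{liu24} for the link between modularity and contrastive learning.
The closest exact recovery results concern graph cuts \citep{ling20,boedihardjo21}, and we compare with them in Section~\ref{sec:exact}.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\overline x$ be a raw sample from an arbitrary probability space.
Given $\overline x$, two views $x,x^+\in\X$ are drawn independently with density $a(\cdot|\overline x)$.
Their joint law $P_+$ has density $w(x,x')=\E[a(x|\overline x)a(x'|\overline x)]$.
Their marginal law $P$ has density $w(x)>0$.
We write $\E_+$ and $\E_-$ for expectations under $P_+$ and $P\otimes P$, and set
\[
r(x,x')=\frac{w(x,x')}{w(x)w(x')}.
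\]
Our examples use finite spaces. Replacing points by disjoint balls turns them into Euclidean examples.

\subsection{Labelings}

A \emph{labeling} is a measurable map $\X\to\mathbb N$ with finitely many values.
Its \emph{classes} are its level sets of positive mass.
Since the names of the classes cannot be learned without labels, we use the pseudometric
\[
\Err(y,z)=\min_{\pi}P\big(y(x)\ne\pi(z(x))\big),
\]
where $\pi$ ranges over permutations of $\mathbb N$.
We write $[K]=\{1,\dots,K\}$, $t_+=\max\{t,0\}$, and $\mathbf e_j$ for the standard basis vectors.

\section{Kernel Contrastive Learning}

For a positive-definite kernel $k$ on $\mathbb S^{d-1}$ and an encoder $f:\X\to\mathbb S^{d-1}$, the loss of \citet{waida23} is
\[
\LK(f;\lambda)=-\E_+\big[k(f(x),f(x'))\big]+\lambda\,\E_-\big[k(f(x),f(x'))\big].
\]
Minimizers are taken over all measurable encoders unless stated otherwise. We use two kinds of kernel.
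\begin{itemize}
\item A \emph{dot-product kernel} is $k(u,u')=\psi(u^\top u')$, where $\psi(t)=\sum_{l\ge1}a_lt^l$, $a_l\ge0$ and $\psi(1)=1$.
Up to scaling and an additive constant, these include the linear, quadratic and Gaussian kernels.
\item The \emph{assignment kernel} on $\mathbb S^{K-1}$ is $k(u,u')=\sum_{j=1}^K(u_ju_j')^2$.
It reads $(f_j(x)^2)_j$ as a probability vector, and so corresponds to a softmax head with the linear kernel.
\end{itemize}

We also need a worst-case version of the loss. For a labeling $z$, define
\[
\LR(z;\theta)=\sup_{\kappa}\big\{-\E_+[\kappa]+\theta\,\E_-[\kappa]\big\}
=\E_-\big[(\theta-r(x,x'))_+\one\{z(x)=z(x')\}\big],
\]
where the \emph{critic} $\kappa$ ranges over functions with $0\le\kappa(x,x')\le\one\{z(x)=z(x')\}$.
Given a second labeling $y$, a much smaller family of critics will suffice. Put $A_{ij}=\{y=i,\ z=j\}$ and
\begin{equation}\label{eq:critic}
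\LR(z|y;\theta)=\sum_j\sum_{i\ne i'}\big(\theta P(A_{ij})P(A_{i'j})-P_+(A_{ij}\times A_{i'j})\big)_+ .
\end{equation}
Then $\LR(z|y;\theta)\le\LR(z;\theta)$, and both are nondecreasing in $\theta$.

\section{A Formulation Based on Similarity Strength}\label{sec:form}

\subsection{Key Ingredient: Strength}

The similarity function of \citet{waida23} is $\mathrm{sim}(x,x';\lambda)=r(x,x')-\lambda$. We restate their Assumption~2.

\begin{assumption}\label{as:sim}
There are $\delta\in\mathbb R$, measurable sets $\mathbb M_1,\dots,\mathbb M_K$ and a labeling $y:\X\to[K]$ such that $x\in\mathbb M_{y(x)}$ for all $x$, and $\mathrm{sim}(x,x';\lambda)\ge\delta$ whenever $x$ and $x'$ lie in a common $\mathbb M_i$.
\end{assumption}

The assumption depends on $\lambda$ and $\delta$ only through their sum. We define its \emph{level} and \emph{strength} by
\[
\theta=\lambda+\delta,\qquad s=\theta\min_{i\in[K]}P(y=i).
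\]
The law of $x^+$ given $x$ dominates $s$ times the law of the class of $x$.
Since $r(x,\cdot)$ integrates to one, $\theta P(y=i)\le1$ for all $i$.
For the same reason, the sets $\mathbb M_i$ can overlap only if $s\le1/2$.

\subsection{Examples}

\begin{example}[A competing feature]\label{ex:grid}
Draw $(i,j)$ uniformly from $\X=[K]\times[m]$.
The raw sample reveals $i$ with probability $s$ and reveals $j$ otherwise. Each view redraws the other coordinate uniformly. Then
\[
r\big((i,j),(i',j')\big)=sK\,\one\{i=i'\}+(1-s)m\,\one\{j=j'\},
\]
so $y(i,j)=i$ satisfies Assumption~\ref{as:sim} with strength $s$.
\end{example}

\begin{example}[Frequent label changes]\label{ex:flip}
Let $\X=[2]$ be uniform and $s\ge1/2$.
With probability $2s-1$ the two views are copies of one point, and otherwise they are independent.
Then $r=2s$ on the diagonal and $r=2(1-s)$ off it.
The labeling $y(x)=x$ has strength $s$, and a positive pair changes the label with probability $1-s$.
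\end{example}

\section{Theoretical Results}

\subsection{The Similarity Structure Determines the Clusters above One Half}\label{sec:ident}

The first theorem makes no assumption on the augmentations.

\begin{theorem}\label{thm:rigid}
Let $\theta>0$ and $s>1/2$. Let $y$ and $z$ be labelings, possibly with different numbers of classes, whose classes all have mass at least $s/\theta$. Then
\[
\Err(y,z)\le\frac{\LR(y|z;\theta)+\LR(z|y;\theta)}{s-1/2}
\le\frac{\LR(y;\theta)+\LR(z;\theta)}{s-1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rigid}.
It arranges the intersections of the classes of $y$ and $z$ in a table.
Each labeling demands many positive pairs along its own rows or columns.
We bound how much of this demand the views of one raw sample can meet.
An argument of \citet{motzkin65} reduces that bound to raw samples whose views stay in a single row or column.
The problem thus splits into one problem for each row and column, which is why the number of classes does not appear.

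\begin{corollary}\label{cor:threshold}
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:sim} holds with level $\theta$ and strength $s>1/2$.
Every labeling $z$ whose classes have mass at least $s/\theta$ satisfies
\[
\Err(y,z)\le\frac{\LR(z;\theta)}{s-1/2}.
\]
Up to renaming and null sets, $y$ is the only labeling with level $\theta$ and strength greater than $1/2$.
\item[(b)] For every $K\ge2$, there is an augmentation distribution with two labelings, each having $K$ classes of equal mass and strength $1/2$, at distance $1-1/K$.
Any procedure, even one that knows $w$, has error at least $(1-1/K)/2$ for one of them.
\end{enumerate}
\end{corollary}

Part (a) holds because $\LR(y;\theta)=0$; for uniqueness, apply the theorem with the smaller of the two strengths.
For part (b), take the two coordinates in Example~\ref{ex:grid} with $m=K$ and $s=1/2$.
With $s>1/2$, the same example has $\LR(z;sK)=(2s-1)\Err(y,z)$ for $z(i,j)=j$.
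Theorem~\ref{thm:rigid} is therefore tight within a factor of two for all $K$ and $s\in(1/2,1]$.

\subsubsection{Comparison to Related Work}

Unlike Theorem~4 of \citet{waida23}, the bound in Corollary~\ref{cor:threshold}(a) has no additive term and no coefficient that depends on the encoder.
Its right side does not involve $y$, so it is a label-free certificate in the spirit of \citet{meila18}.

It matters that the views are independent given the raw sample.
On the uniform space $[2]^2$, let $r=4/3$ for pairs that agree in at least one coordinate, and $r=0$ otherwise.
This defines a symmetric pair distribution in which both coordinates have strength $2/3$.
Hence no argument that treats $w$ as a general weighted graph can go below $2/3$.

\subsection{Exact Recovery by KCL}\label{sec:exact}

We now show that the ordinary loss comes within $0.0055$ of the threshold. Put
\[
s_0=\frac{8}{13+2\sqrt2}=0.50541\ldots
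\]

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as:sim} holds with $K$ classes of equal mass and strength $s>s_0$.
Put $\rho=s/s_0-1$, and use the assignment kernel with any weight $\lambda\ge4K/\rho$.
Then $f$ minimizes $\LK$ if and only if $f(x)=\pm\mathbf e_{\pi(y(x))}$ almost everywhere for some permutation $\pi$.
Moreover, for every encoder $f$, the classifier $g_f(x)=\arg\max_j f_j(x)^2$ satisfies
\[
\Err(y,g_f)\le\frac{12}{\rho}\Big(\LK(f;\lambda)-\min_{f'}\LK(f';\lambda)\Big).
\]
\end{theorem}

The small gap between $s_0$ and $1/2$ cannot be closed for this loss.

\begin{proposition}\label{prop:gap}
For every $K\ge3$, there is an instance of Assumption~\ref{as:sim} with equal masses and strength $0.5002$ in which another labeling $z$, with $K$ classes of equal mass, satisfies
\[
P_+\big(z(x)\ne z(x^+)\big)<P_+\big(y(x)\ne y(x^+)\big).
\]
In particular, $\LK(\mathbf e_z;\lambda)<\LK(\mathbf e_y;\lambda)$ for every $\lambda$.
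\end{proposition}

Both results transfer to other losses when the encoder assigns equal shares of the data to fixed prototypes. Balanced assignments of this kind are used by \citet{caron20}.

\begin{corollary}\label{cor:nce}
Let $v_1,\dots,v_K$ be unit vectors with common inner product $c<1$.
Consider the encoders $f=v_z$ with $P(z=j)=1/K$ for all $j$.
Take the InfoNCE loss with any temperature and number of negatives, the spectral contrastive loss, or $\LK$ with a dot-product kernel such that $\psi(c)<1$.
If Assumption~\ref{as:sim} holds with $K$ equal masses and $s>s_0$, then the minimizers in this family are exactly those with $\Err(y,z)=0$.
\end{corollary}

The proofs are in Appendix~\ref{app:exact}.

\subsubsection{Comparison to Related Work}

The bounds of \citet{haochen21} scale with the probability of a label change.
In Theorem~\ref{thm:exact} this probability can exceed $0.49$ (Example~\ref{ex:flip}), and the error is still zero.
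\citet{boedihardjo21}, improving a constant of \citet{ling20}, show that a partition minimizes the ratio cut if every vertex has outgoing weight at most half the smallest algebraic connectivity of a part.
Under Assumption~\ref{as:sim}, these quantities are at most $1-s$ and at least $s$, so their criterion applies when $s\ge2/3$.
As shown above, that is the limit for general graphs.

\subsection{The Selection of Kernels for Two Clusters}\label{sec:two}

With two clusters, the ordinary loss can reach the threshold exactly, and the kernel decides whether it does.

\begin{theorem}\label{thm:two}
Let $k$ be a dot-product kernel.
\begin{enumerate}
\item[(a)] Suppose that $\psi$ is odd, and that Assumption~\ref{as:sim} holds with $\lambda=1$, any $\delta>0$, and $K=2$ classes of arbitrary positive masses.
In every dimension, the minimizers of $\LK(\cdot;1)$ are exactly the encoders that map the two classes to two antipodal points.
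\item[(b)] Suppose that $\psi$ is not odd, so that $\mu=-\min_{[-1,1]}\psi<1$.
Let $1/2<s<(3-\mu)/(5-\mu)$ and $\lambda\ge0$.
There is an instance with two classes of equal mass and strength $s$ such that, for all large $d$, no minimizer maps the classes to two distinct points of the feature space of $k$.
\end{enumerate}
\end{theorem}

For equal masses, the condition $\delta>0$ in (a) is exactly $s>1/2$.
Thus the linear kernel is optimal in this sense, whereas the Gaussian and quadratic kernels are not.
The proof is in Appendix~\ref{app:two}.
Part (a) amounts to a dual certificate of the kind used for the stochastic block model \citep{abbe16}.

\subsection{Learning from Finitely Many Pairs}\label{sec:sample}

\citet{waida23} point out that the similarity function is difficult to estimate.
Theorem~\ref{thm:rigid} makes this unnecessary, because the critic only needs a second labeling from the model class.

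Let $\mathcal G$ be a finite class of labelings into $[K]$, and observe $n$ independent pairs from $P_+$.
Let $\widehat P_+$ be their empirical law and $\widehat P$ its first marginal.
Define $\hLR$ by inserting these in \eqref{eq:critic}.
For parameters $\lambda,\gamma>0$, let $\widehat z$ solve
\begin{equation}\label{eq:est}
\min_{z\in\mathcal G}\ \max_{z'\in\mathcal G}\ \hLR(z|z';\lambda)
\quad\text{subject to}\quad
\tfrac12+2\gamma\le\lambda\widehat P(z=j)\le2\quad(j\in[K]).
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that $y\in\mathcal G$ satisfies $\frac12+3\gamma\le\lambda P(y=i)\le1$ for all $i\in[K]$.
Let $\varepsilon\in(0,1)$, $t=K^3+\log(6|\mathcal G|/\varepsilon)$ and $n\ge64Kt/\gamma^2$.
With probability at least $1-\varepsilon$, problem \eqref{eq:est} is feasible and
\[
\Err(y,\widehat z)\le\frac{2\LR\big(y;(1+\gamma)\lambda\big)}{\gamma}+\frac{224\,t}{n\gamma^2}.
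\]
\end{theorem}

Under Assumption~\ref{as:sim} with $s>1/2$, take $\gamma=(s-1/2)/4$ and $\lambda=\theta/(1+\gamma)$.
The mass condition then holds and the first term vanishes.
When $\log|\mathcal G|\ge K^3$, the second term has the best possible order.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $m,n\ge1$ and $1/2<s\le5/8$.
There is a class $\mathcal G$ of $2^m$ labelings with the following property.
For every estimator $\widehat z$ based on $n$ positive pairs, some instance of Assumption~\ref{as:sim} with $y\in\mathcal G$, equal masses and strength $s$ has
\[
\E\,\Err(y,\widehat z)\ge\min\Big\{\frac1{16K},\ \frac{m}{1152\,n(s-1/2)^2}\Big\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:sample}.

\subsubsection{Comparison to Related Work}

The generalization bound of \citet{waida23} controls the contrastive loss at rate $n^{-1/2}$.
Theorem~\ref{thm:upper} controls the classification error at rate $n^{-1}$.
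It has the same form as the rate for recovering a classifier from labels with bounded noise \citep{massart06}, with $s-1/2$ as the noise margin.
Selecting an estimator by pairwise comparisons is a classical idea; see \citet{birge06}.

\section{Conclusion and Discussion}

A lower bound on the similarity inside clusters determines them when it accounts for more than half of each point's positive views, and in general not otherwise.
KCL recovers the clusters almost down to this threshold, and its min--max version reaches it.

Strength above one half is a demanding condition on real augmentations.
Corollary~\ref{cor:threshold}(b) shows that a theory for weaker augmentations needs further information, such as labels, an inductive bias, or a condition on pairs from different clusters.
Our results concern global optima, and we do not claim an efficient algorithm for \eqref{eq:est}.
For $K\ge3$, the best constant in Theorem~\ref{thm:exact} lies between $0.5002$ and $0.5055$.
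Its value remains open, as do the thresholds of dot-product kernels over unrestricted encoders.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2016)]{abbe16} E.~Abbe, A.~Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Trans. Inf. Theory}, 62, 2016.
\bibitem[Arora et al.(2019)]{arora19} S.~Arora, H.~Khandeparkar, M.~Khodak, O.~Plevrakis, and N.~Saunshi. A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019.
\bibitem[Birg\'e(2006)]{birge06} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Blum and Mansour(2017)]{blum17} A.~Blum and Y.~Mansour. Efficient co-training of linear separators under weak dependence. \emph{COLT}, 2017.
\bibitem[Boedihardjo et al.(2021)]{boedihardjo21} M.~Boedihardjo, S.~Deng, and T.~Strohmer. A performance guarantee for spectral clustering. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
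\bibitem[Caron et al.(2020)]{caron20} M.~Caron et al. Unsupervised learning of visual features by contrasting cluster assignments. \emph{NeurIPS}, 2020.
\bibitem[Chen et al.(2020)]{chen20} T.~Chen, S.~Kornblith, M.~Norouzi, and G.~Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[HaoChen et al.(2021)]{haochen21} J.~HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[Ling and Strohmer(2020)]{ling20} S.~Ling and T.~Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem[Liu et al.(2024)]{liu24} Y.~Liu et al. Revisiting modularity maximization for graph clustering: a contrastive learning perspective. arXiv:2406.14288, 2024.
\bibitem[Massart and N\'ed\'elec(2006)]{massart06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34, 2006.
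\bibitem[Meil\u{a}(2018)]{meila18} M.~Meil\u{a}. How to tell when a clustering is (approximately) correct using convex relaxations. \emph{NeurIPS}, 2018.
\bibitem[Motzkin and Straus(1965)]{motzkin65} T.~Motzkin and E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 1965.
\bibitem[Nguyen et al.(2026)]{nguyen26} T.~Nguyen, S.~Aeron, D.~R. Brown III, and P.~Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
\bibitem[Parulekar et al.(2023)]{parulekar23} A.~Parulekar, L.~Collins, K.~Shanmugam, A.~Mokhtari, and S.~Shakkottai. InfoNCE loss provably learns cluster-preserving representations. \emph{COLT}, 2023.
\bibitem[Tsybakov(2009)]{tsybakov09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Waida and Kanamori(2025)]{waida25} H.~Waida and T.~Kanamori. Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks. arXiv:2501.07571, 2025.
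\bibitem[Waida et al.(2023)]{waida23} H.~Waida, Y.~Wada, L.~And\'eol, T.~Nakagawa, Y.~Zhang, and T.~Kanamori. Towards understanding the mechanism of contrastive learning via similarity structure: a theoretical analysis. arXiv:2304.00395, 2023.
\bibitem[Zaliaduonis et al.(2026)]{zaliaduonis26} J.~Zaliaduonis, P.~Putzky, T.~Richter, and S.~Gatidis. The loss is not enough: sampling conditions and inductive bias in contrastive representation learning. arXiv:2606.04280, 2026.
\bibitem[Zimmermann et al.(2021)]{zimmermann21} R.~Zimmermann, Y.~Sharma, S.~Schneider, M.~Bethge, and W.~Brendel. Contrastive learning inverts the data generating process. \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:ident}}\label{app:rigid}

\subsection{Useful Lemmas}

Fix labelings $y$ and $z$.
A \emph{cell} is a pair $e=(i,j)$ with $C_e:=P(y=i,z=j)>0$.
Let $W_{ee'}$ be the probability that $x$ falls in $e$ and $x^+$ falls in $e'$.
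A \emph{row} consists of the cells with a given $i$, a \emph{column} of those with a given $j$, and a \emph{line} is either.
Each cell lies on two lines, and two distinct cells share at most one.

Suppose that for each line $v$ we are given Euclidean vectors $u_e^v$, $e\in v$, whose norms $g_e=\|u_e^v\|$ are the same for both lines through $e$.
Define
\[
D_{ee'}=\begin{cases}\frac12\|u_e^v-u_{e'}^v\|^2&\text{if $e\ne e'$ lie on a common line $v$},\\0&\text{otherwise.}\end{cases}
\]
Expanding the square gives, for any weights $c_e$ and any line $v$,
\begin{equation}\label{eq:var}
\sum_{e,e'\in v}D_{ee'}c_ec_{e'}=\Big(\sum_{e\in v}c_e\Big)\sum_{e\in v}c_eg_e^2-\Big\|\sum_{e\in v}c_eu_e^v\Big\|^2 .
\end{equation}

\begin{lemma}\label{lem:ms}
We have $\sum_{e,e'}D_{ee'}W_{ee'}\le\sum_eC_eg_e^2$.
\end{lemma}

\begin{proof}
For a probability vector $\alpha$ on the cells, let $\Phi(\alpha)=\sum D_{ee'}\alpha_e\alpha_{e'}-\sum g_e^2\alpha_e$.
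Following \citet{motzkin65}, choose a maximizer of $\Phi$ with smallest support.
Suppose that two cells $e,e'$ of the support share no line.
Then $D_{ee}=D_{ee'}=D_{e'e'}=0$, so $\Phi$ is affine when mass is moved between them.
We can therefore empty one of them without decreasing $\Phi$, a contradiction.

So any two cells of the support share a line.
This forces the whole support onto one line: if two distinct cells share a row, a cell outside that row cannot share a column with both, and likewise for columns.
On that line, \eqref{eq:var} gives $\Phi(\alpha)=-\|\sum\alpha_eu_e^v\|^2$. Hence $\Phi\le0$ everywhere.

Now let $\alpha_e$ be the probability that a view of $\overline x$ falls in $e$.
Then $\E\alpha_e=C_e$, and $\E[\alpha_e\alpha_{e'}]=W_{ee'}$ by conditional independence.
The claim is $\E\Phi(\alpha)\le0$.
\end{proof}

\begin{lemma}\label{lem:polygon}
Given finitely many lengths $F_e\ge0$, there are planar vectors with these lengths whose sum has norm $(2\max_eF_e-\sum_eF_e)_+$.
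\end{lemma}

\begin{proof}
If one length is at least half the total, point all other vectors against it.
Otherwise, merge the two shortest lengths repeatedly until three remain.
No length ever exceeds half the total, so the last three form a possibly degenerate triangle.
\end{proof}

We call this norm the \emph{defect} of the lengths.

\subsection{Proof of Theorem~\ref{thm:rigid}}

Put $c_e=\theta C_e$ and $p_v=\sum_{e\in v}c_e$, so that $p_v\ge s$ for every line.
For a cell $e$ on lines $v$ and $v'$, set
\[
F_e=\min\big\{c_e,\ \max(p_v,p_{v'})-c_e\big\},\qquad g_e=F_e/c_e\in[0,1].
\]
Call $e$ \emph{major} in $v$ if $c_e>p_v/2$.
We have $g_e=1$ unless $e$ is major in both of its lines.
Each line has at most one major cell, so the cells with $g_e<1$ form a partial matching of rows to columns. Therefore
\begin{equation}\label{eq:match}
\theta\Err(y,z)\le\sum_ec_eg_e^2 .
\end{equation}

Let $\Delta_v$ be the defect of $(F_e)_{e\in v}$, and let $S_v=\sum_{e\in v}c_eg_e^2$.
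By Lemma~\ref{lem:polygon}, there are vectors $u_e^v$ of norm $g_e$ with $\|\sum_{e\in v}c_eu_e^v\|=\Delta_v$.
The resulting $D$ satisfies $0\le D\le2$, so \eqref{eq:critic} gives
\[
\sum_{e,e'}D_{ee'}(\theta C_eC_{e'}-W_{ee'})\le2\big(\LR(y|z;\theta)+\LR(z|y;\theta)\big).
\]
Multiply by $\theta$, and use \eqref{eq:var}, Lemma~\ref{lem:ms} and $\sum_vS_v=2\sum_ec_eg_e^2$. We obtain
\begin{equation}\label{eq:main}
\sum_v\big[(p_v-\tfrac12)S_v-\Delta_v^2\big]\le2\theta\big(\LR(y|z;\theta)+\LR(z|y;\theta)\big).
\end{equation}
We claim that
\begin{equation}\label{eq:charge}
\sum_v\Delta_v^2\le\sum_v(p_v-s)S_v .
\end{equation}
By \eqref{eq:match} and \eqref{eq:charge}, the left side of \eqref{eq:main} is at least $2(s-\frac12)\theta\Err(y,z)$, which proves the theorem.

It remains to prove \eqref{eq:charge}.
A line with no major cell has $F_e=c_e$ throughout, and its defect is zero.
Suppose that $v'$ has a major cell $e$, whose other line is $v$.
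The other lengths on $v'$ sum to $p_{v'}-c_e\le F_e$. Hence
\[
\Delta_{v'}=\big(\min(2c_e,p_v)-p_{v'}\big)_+\le b_e^v:=\big(\min(2c_e,p_v)-\max(s,c_e)\big)_+ .
\]
The pair $(v,e)$ determines $v'$. It thus suffices to show, for each line $v$, that
\[
\sum_{e\in v}(b_e^v)^2\le\tau S_v,\qquad\text{where }\tau=p_v-s\ge0.
\]

If $v$ has no major cell, then $b_e^v\le\min(\tau,c_e)$ and $S_v=\sum_{e\in v}c_e$, and we are done.

Otherwise, let $c$ be the weight of the major cell and $q=p_v-c<c$.
The major cell has length at least $q$, so $S_v\ge q+q^2/c$.
It also has $b_e^v\le\min(\tau,q)$, so it contributes at most $\tau q$.
Let $B$ be the sum of $b_e^v$ over the other cells.
Each of these is at most $\min\{c_e,(2c_e-s)_+\}$, and hence
\[
B\le q,\qquad B\le(2q-s)_+=\big(\tau-(c-q)\big)_+ .
\]
It follows that $B\le\tau q/c$, by the first bound if $\tau\ge c$ and by the second if $\tau\le c$.
The other cells therefore contribute at most $B^2\le\tau q^2/c$. The total is at most $\tau S_v$. \qed

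\section{Proofs in Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Step 1: reduction to a table.}
Attach an independent uniform random number to every view, and use it to draw a label $z\in[K]$ with probabilities $f_j(x)^2$.
On the enlarged space, $z$ is a labeling, the views are still conditionally independent, and $r$ is unchanged.
The loss of $f$ equals $-P_+(z(x)=z(x^+))+\lambda\sum_jP(z=j)^2$.

Use the notation of Appendix~\ref{app:rigid}, now with $c_e=KC_e$, so that every row sums to one.
Let $q_j$, $j\in[K]$, be the column sums, and put
\[
\pi_{ij}=\frac{c_{ij}}{q_j},\qquad h_e=c_e(1-c_e),\qquad G=\sum_eh_e,\qquad Q=\sum_{j=1}^K(q_j-1)^2 .
\]
Let $G_i$ be the part of $G$ in row $i$.
Let $W_{\rm row}$ and $W_{\rm col}$ be the sums of $KW_{ee'}$ over ordered pairs of distinct cells in a common row and in a common column, respectively. Then
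\begin{equation}\label{eq:excess}
\mathcal E:=K\big(\LK(f;\lambda)-\LK(\mathbf e_y;\lambda)\big)=W_{\rm row}-W_{\rm col}+\frac\lambda KQ .
\end{equation}
Within a row, Assumption~\ref{as:sim} gives $KW_{ee'}\ge s\,c_ec_{e'}$. In particular, $W_{\rm row}\ge sG$.

\paragraph{Step 2: applying Lemma~\ref{lem:ms}.}
On column $j$, give the cell $(i,j)$ the vector $\mathbf e_i-\sum_{i'}\pi_{i'j}\mathbf e_{i'}$, and let $g_{ij}$ be its norm.
Then $D=1$ for distinct cells of a column, and
\[
1-\pi_e\le g_e\le\sqrt2(1-\pi_e),\qquad S:=\sum_ec_eg_e^2=\sum_ec_e(1-\pi_e).
\]
On row $i$, choose vectors by Lemma~\ref{lem:polygon} with lengths $F_e=c_eg_e$, divide them by $c_e$, and let $\Delta_i$ be the defect.
Lemma~\ref{lem:ms} and \eqref{eq:var} give $W_{\rm col}+s(S-\sum_i\Delta_i^2)\le S$, that is,
\begin{equation}\label{eq:col}
W_{\rm col}\le(1-s)S+s\sum_i\Delta_i^2 .
\end{equation}

\paragraph{Step 3: bounding $S$.}
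We have $c_e(1-\pi_e)=h_e+\epsilon_e$, where $\epsilon_{ij}=c_{ij}\pi_{ij}(q_j-1)$.
Put $t_j=\sum_ic_{ij}\pi_{ij}\in[0,1]$, with $t_j=0$ if $q_j=0$.
The numbers $H_j=q_j(1-t_j)$ are nonnegative and sum to $G$.
If $q_j<1$, then $H_j\le1$ and $1-t_j\le H_j+(1-q_j)$.
Since $\sum_j(q_j-1)=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:S}
S-G=\sum_j(1-q_j)(1-t_j)\le\sum_{q_j<1}(1-q_j)(H_j+1-q_j)\le\sqrt{GQ}+Q .
\end{equation}

\paragraph{Step 4: bounding the defects.}
For distinct cells in a row, $1-c_{e'}\ge c_e$.
Hence each $h_e$ is at most the sum of the other $h_{e'}$ in its row.
So $h_e\le\min(1/4,G_i/2)$ and $h_e^2\le G_i/8$.
We also have $h_e+\epsilon_e\le F_e\le\sqrt2(h_e+\epsilon_e)$.
If $e$ has the largest length in row $i$, it follows that
\[
\Delta_i\le(\sqrt2-1)h_e+\sqrt2\sum_j|\epsilon_{ij}| .
\]
By Jensen's inequality in each row,
$\sum_i(\sum_j|\epsilon_{ij}|)^2\le\sum_{i,j}c_{ij}\pi_{ij}^2(q_j-1)^2\le Q$.
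With $\omega=(\sqrt2-1)^2/8$, we conclude that
\begin{equation}\label{eq:defect}
\sum_i\Delta_i^2\le\big(\sqrt{\omega G}+\sqrt{2Q}\big)^2\le\omega G+\sqrt{GQ}+2Q .
\end{equation}
Note that $2-\omega=1/s_0$, so $(2-\omega)s-1=\rho\le1$.
Combining \eqref{eq:excess}--\eqref{eq:defect} with $\sqrt{GQ}\le\rho G/2+Q/(2\rho)$ and $\lambda/K\ge4/\rho$ yields
\begin{equation}\label{eq:growth}
\mathcal E\ge\rho G-\sqrt{GQ}+\Big(\frac\lambda K-2\Big)Q\ge\frac\rho2G+Q .
\end{equation}

\paragraph{Step 5: the classification error.}
Assign each row to the column of its largest cell.
That cell has weight at least $\sum_jc_{ij}^2=1-G_i$, so at most $G$ is lost.
Suppose that column $j$ receives a set $I$ of at least two rows, and let $G_I=\sum_{i\in I}G_i$. Then
\[
1\le|I|-1\le(q_j-1)+G_I .
\]
Every real $t$ satisfies $t\le t^2+(1-t)_+$, so $q_j-1\le(q_j-1)^2+G_I$.
Discarding all but one row of $I$ thus loses at most $|I|-1\le(q_j-1)^2+2G_I$.
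What remains is a partial matching, and by \eqref{eq:growth},
\[
K\Err(y,z)\le3G+Q\le6\mathcal E/\rho .
\]
Hence $\mathbf e_y$ is a minimizer.
For any minimizer, $z$ is almost surely a renaming of $y$, so $f$ has the stated form. All encoders of that form have the same loss.
Finally, wherever $g_f$ is wrong, the random label $z$ is wrong with probability at least $1/2$.
So $\Err(y,g_f)\le2\Err(y,z)$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

First let $K=3$, and put
\[
N=\begin{pmatrix}2&1&0\\0&1&2\\1&1&1\end{pmatrix},\qquad
A=\begin{pmatrix}0.95&0.514&0\\0&0.514&0.95\\0.5002&0.5002&0.5002\end{pmatrix},\qquad B=N-A .
\]
The views are the seven nonzero positions of $N$, and the raw samples are the three rows and three columns.
The view $(i,j)$ occurs together with row $i$ with probability $A_{ij}/9$, and together with column $j$ with probability $B_{ij}/9$.
The labelings $y(i,j)=i$ and $z(i,j)=j$ both have classes of mass $1/3$.

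Let $A_{i\cdot}$ and $B_{\cdot j}$ denote row and column sums.
For distinct views $e,e'$ in row $i$, we have $r=9A_eA_{e'}/(A_{i\cdot}N_eN_{e'})$.
This exceeds $1.5009$ in the first two rows and equals $1.5006$ in the third.
On the diagonal, Cauchy--Schwarz gives $r\ge9/(A_{i\cdot}+B_{\cdot j})>2$.
So $y$ has strength $0.5002$. However,
\begin{align*}
9P_+\big(z(x)\ne z(x^+)\big)&=\frac{4(0.95)(0.514)}{1.464}+2(0.5002)<2.3346,\\
9P_+\big(y(x)\ne y(x^+)\big)&=\frac{4(1.05)(0.4998)}{1.5498}+\frac{2(0.486)^2+4(0.486)(0.4998)}{1.4718}>2.3355 .
\end{align*}
For $K>3$, give this example total mass $3/K$, and add $K-3$ points of mass $1/K$ that augmentation leaves fixed. Each forms its own class, and the strength is unchanged. \qed

\subsection{Proof of Corollary~\ref{cor:nce}}

Given a positive pair, the inner products of the anchor's feature with those of the negatives are independent.
Each equals $1$ with probability $1/K$ and $c$ otherwise.
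Each listed loss is therefore a strictly increasing affine function of $P_+(z(x)\ne z(x^+))$, with coefficients that do not depend on $z$.
The same is true of $\LK(\mathbf e_z;\lambda)$ for the assignment kernel, so Theorem~\ref{thm:exact} applies. \qed

\section{Proof in Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) Code the classes by $y=\pm1$, and let $\phi$ be the feature map of $k$.
Abbreviate $Y=y(x)y(x')$ and $k_f=k(f(x),f(x'))$.
An antipodal encoder $f^*$ has $k_{f^*}=Y$, because $\psi$ is odd.
Since $\E_-[r-1]=0$,
\[
\LK(f;1)-\LK(f^*;1)=\E_-\big[(r-1)(1+Y)(1-k_f)\big]+\E_-\big[(r-1)Yk_f\big].
\]
The first term involves only pairs from one class, where $r-1\ge\delta>0$.
It is nonnegative, and it vanishes only if $f$ is almost everywhere constant on each class.
The second term is the variance over $\overline x$ of $\E[y(x)\phi(f(x))\mid\overline x]$, so it is nonnegative too.
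If $f$ takes the values $v_+$ and $v_-$ on the two classes, this variance equals
\[
\|\phi(v_+)+\phi(v_-)\|^2\,\E_-\big[(r-1)\one\{y(x)=y(x')=1\}\big].
\]
The last factor is positive. So the term vanishes only if $\psi(v_+^\top v_-)=-1$, that is, $v_-=-v_+$.

(b) If $\lambda<2(1-s)$, use Example~\ref{ex:flip}.
There $r>\lambda$ everywhere, so every minimizer has $k_f=1$ and merges the classes.

If $\lambda\ge2(1-s)$, use Example~\ref{ex:grid} with $K=2$.
An encoder that is constant in feature space on each class satisfies
\[
-\LK\le\frac{1+s-\lambda}2-\mu\,\frac{1-s-\lambda}2
=s+(1-\mu)\frac{1-s-\lambda}{2}
\le s-\frac{(1-\mu)(1-s)}2<1-s ,
\]
where the last step uses $s<(3-\mu)/(5-\mu)$.
For $d\ge m$, the encoder $f(i,j)=\mathbf e_j$ has $-\LK=1-s+(s-\lambda)/m$.
It is strictly better when $m$ is large.
\end{proof}

\section{Proofs in Section~\ref{sec:sample}}\label{app:sample}

\subsection{Proof of Theorem~\ref{thm:upper}}

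The hypotheses imply $\gamma\le1/6$ and $\lambda\le K$.
Put $\eta=\gamma/8$ and $\xi=2t/(n\eta)$, so that $\lambda\xi\le\gamma/4$.

\paragraph{Step 1: concentration.}
Let an event have probability $p$ and empirical frequency $\widehat p$.
Markov's inequality for $e^{\pm\eta n\widehat p}$ shows that each of
\[
\widehat p\le e^\eta p+\xi,\qquad p\le e^\eta\widehat p+\xi
\]
fails with probability at most $e^{-t}$.
For every $z\in\mathcal G$, apply this in the table of $(y,z)$ to all sets of cells, all sets of pairs of cells that share a row, and all sets of pairs that share a column.
There are at most $3\cdot2^{K^3}|\mathcal G|$ such events.
So all the inequalities hold with probability at least $1-\varepsilon$, which we now assume.

\paragraph{Step 2: comparing the losses.}
Let $(C,W)$ and $(C',W')$ be the true and empirical tables, in either order.
Let the sums below run over distinct cells in a common row, and suppose that $\theta\sum_{e\in v}C_e\le3$ for every row $v$. We claim that
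\begin{equation}\label{eq:compare}
\sum(\theta C_eC_{e'}-W_{ee'})_+\le\sum(\theta e^{3\eta}C'_eC'_{e'}-W'_{ee'})_++7\xi .
\end{equation}
By Step 1, $\sum_e(C_e-e^\eta C'_e)_+\le\xi$ and $\sum(W'_{ee'}-e^\eta W_{ee'})_+\le\xi$.
Replacing $C$ by $\min(C,e^\eta C')$ lowers the left side by at most $2\cdot3\xi$.
Replacing $W$ by $e^{-\eta}W'$ lowers it by at most a further $\xi$.
The result is at most the sum on the right, which proves \eqref{eq:compare}. The same holds for columns.

\paragraph{Step 3: conclusion.}
By Step 1,
\[
\tfrac12+2\gamma\le e^{-\eta}\big(\tfrac12+3\gamma-\tfrac\gamma4\big)\le\lambda\widehat P(y=i)\le e^\eta+\tfrac\gamma4\le2,
\]
so $y$ is feasible in \eqref{eq:est}.
Let $R=\LR(y;(1+\gamma)\lambda)$.
Since $e^{3\eta}\le1+\gamma$, \eqref{eq:compare} gives $\hLR(y|z';\lambda)\le R+7\xi$ for all $z'\in\mathcal G$.
By optimality, $\hLR(\widehat z|y;\lambda)\le R+7\xi$.

Put $\theta'=\lambda e^{-3\eta}$. For every $j\in[K]$,
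\[
\tfrac12+\gamma\le e^{-4\eta}\big(\tfrac12+2\gamma-\tfrac\gamma4\big)\le\theta'P(\widehat z=j)\le3,
\]
and the same bounds hold for $y$.
Applying \eqref{eq:compare} in the other order gives $\LR(\widehat z|y;\theta')\le R+14\xi$.
Also $\LR(y|\widehat z;\theta')\le R$.
Theorem~\ref{thm:rigid} now yields $\Err(y,\widehat z)\le(2R+14\xi)/\gamma$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $h=s-1/2\le1/8$ and $b=\min\{1/(4Km),\,1/(288nh^2)\}$.
The space consists of points $o_1,\dots,o_K$, and of light points $x_{l,+},x_{l,-}$, $l\in[m]$, each of mass $b$.
The points $o_1,o_2$ have mass $1/K-mb$, and the other $o_i$ have mass $1/K$.
For $\sigma\in\{+,-\}^m$, let
\[
y_\sigma(o_i)=i,\qquad y_\sigma(x_{l,\sigma_l})=1,\qquad y_\sigma(x_{l,-\sigma_l})=2 .
\]
These labelings form $\mathcal G$, and all their classes have mass $1/K$.

We specify $\overline x\in\{0,1,\dots,K\}$ by its law given one view.
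Given $o_i$, it equals $i$.
Given a light point, it equals that point's label with probability $\frac12+h$, the other label in $\{1,2\}$ with probability $\frac12-2h$, and $0$ with probability $h$.
The law of $\overline x$ does not depend on $\sigma$.
It gives mass $2mbh$ to $0$ and at most $1/K$ to every other value.
By Bayes' rule,
\[
r(x,x')=\sum_c\frac{\Pr(\overline x=c\mid x)\Pr(\overline x=c\mid x')}{\Pr(\overline x=c)}.
\]
Within class $i$, this is at least $Ks$ if one of the points is $o_i$.
For two light points with the same label, it is at least $K(1-h)^2/2+h/(2mb)\ge K(\frac12-h)+2Kh=Ks$.
So $y_\sigma$ has strength $s$.

Flipping one coordinate of $\sigma$ changes the law of $(\overline x,x)$ by Kullback--Leibler divergence
\[
2b\cdot3h\log\frac{1/2+h}{1/2-2h}\le72bh^2 .
\]
The views are conditionally independent and the law of $\overline x$ is fixed, so the divergence for $n$ pairs is at most $144nbh^2\le1/2$.
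By Pinsker's inequality, the total variation distance is at most $1/2$.
Assouad's lemma \citep[Theorem~2.12]{tsybakov09} then says that every estimator of $\sigma$ has expected Hamming error at least $m/4$ for some $\sigma$.

Set $\widehat\sigma_l=+$ if and only if $\widehat z(x_{l,+})=\widehat z(o_1)$.
If the best renaming of $\widehat z$ mislabels $o_1$, its error is at least $3/(4K)\ge mb$.
Otherwise, every wrong $\widehat\sigma_l$ forces an error at $x_{l,+}$.
In both cases, $\Err(y_\sigma,\widehat z)$ is at least $b$ times the Hamming error.
Its expectation is therefore at least $mb/4$ for some $\sigma$, which is the stated bound. \qed

\end{document}
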